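# Euclid's algorithm maximizes the variance in job cloning when stragglers are rare

Claude

*Autonomous unpublished manuscript*

**Abstract**—A master clones $n$ jobs onto $c$ servers, with $k$ jobs per server and $r$ copies per job, and collects results from the servers that do not straggle. When $k$ divides $n$, repetition is known to maximize the variance of the number of distinct jobs received. We ask what replaces repetition when $k$ does not divide $n$. Euclid's algorithm on $(r,c-r)$ yields an assignment for all admissible parameters. We prove that, up to relabeling, it is the unique assignment with the most pairs of jobs on identical server sets. We then prove, for all parameters, that it has the largest variance if servers straggle independently with probability at most $10^{-3}$, or if a uniformly random set of $x\ge0.999(c-r)$ servers responds. It is also a maximizer at every straggling level if $c\equiv1\pmod r$, and whenever the expected number of responding servers is large enough in terms of $n$.

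## I. Introduction

Running several copies of each job protects a distributed computation against slow servers, called stragglers [2]. If all servers carry the same load and all jobs have the same number of copies, the placement of the copies does not affect the expected number of distinct jobs received. It does affect the variance.

Sarmasarkar and Pillai [1] showed that the variance is largest for a *stretched compact* assignment, in which any two jobs share all of their servers or none. The server sets of such an assignment partition the servers, so it exists only when $r\mid c$, or equivalently $k\mid n$. They suggested that modified designs might come close to the extreme variance in other cases.

We ask for the exact maximizer. A natural attempt is to form blocks of $r$ servers until fewer than $2r$ remain, and then to describe each remaining job by the servers it *avoids*. This gives a smaller problem of the same kind, and iterating it is Euclid's algorithm. We prove that the resulting assignment is optimal in the regimes listed below.

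## II. Our contributions

Either a uniformly random set of $x$ servers responds, or each server straggles independently with probability $p$. The *Euclidean assignment* exists for all admissible $(n,k,r,c)$ and has the following properties.

a) It uniquely maximizes the number of pairs of jobs with identical server sets (Theorem 1).

b) For all parameters, it has the largest variance if $x\ge0.999(c-r)$ or $p\le10^{-3}$ (Theorems 2 and 5). The constants do not depend on the parameters.

c) It has the largest variance if $x$, respectively $c(1-p)$, is at least $4nk^{n/2}\ln n$. It has the largest variance for every $x$ and $p$ if $c\equiv1\pmod r$ (Theorems 3–5).

### A. Roadmap

Section IV constructs the assignment, and Section V writes the variance as a convex function on a polytope. Section VI treats fixed $x$ and Section VII treats independent straggling. The longer proofs are in the appendices.

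## III. Related work

The closest result is the maximal variance theorem of [1], which is the case $r\mid c$ of Theorem 4. Bermond et al. [5] study the *minimum* variance under independent failures. Yu, Gibbons and Nath [6] study how placement affects the availability of several objects at once. Fractional repetition in gradient coding [3] also needs a divisibility condition. Charalambides et al. [4] remove it by allowing unequal loads, whereas our loads stay equal.

The construction itself has precedents. As a distribution on $r$-sets, it is what the greedy minimum support procedure of Deville and Tillé [7] produces for equal inclusion probabilities; see also Wynn [8]. In a study of permanents, Wanless [9] conjectured which regular bipartite graphs have the most 4-cycles. That is our problem for $n=c$ and $x=2$. We claim no priority for the pattern as a candidate there, and we do not settle his conjecture. Our contribution is the optimality theorems.

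## IV. Preliminaries and Notation

**Definition 1** ([1]). A *balanced $(n,k,r,c)$ assignment* places each of $n$ jobs on $r$ distinct servers from a set $\mathcal S$ of size $c$, so that each server receives $k$ jobs.

Parameters are *admissible* if $nr=kc$ and $1\le r<c$. Put $g=\gcd(r,c)$ and $z^+=\max(z,0)$.

Start from $(a_0,b_0)=(r,c-r)$. While $b_j>0$, put $s_j=\min(a_j,b_j)$ and
$$(a_{j+1},b_{j+1})=\begin{cases}(a_j,\ b_j-a_j)&\text{if }a_j\le b_j\quad(\text{step }j\text{ has type }1),\\(a_j-b_j,\ b_j)&\text{if }a_j>b_j\quad(\text{step }j\text{ has type }0).\end{cases}$$
This ends at $(a_N,b_N)=(g,0)$. Put $s_N=g$ and $t_j=a_j+b_j$. The $s_j$ are nonincreasing, $a_j=b_j$ holds only for $j=N-1$, and
$$t_j=\sum_{i\ge j}s_i,\qquad \sum_{i\ge j}s_i^2=a_jb_j+g^2,\qquad s_jt_{j+1}=a_jb_j\quad(j<N).\tag{1}$$

**Definition 2** (Euclidean assignment). Partition $\mathcal S$ into blocks $Z_0,\dots,Z_N$ with $|Z_j|=s_j$. Let $Y_j=Z_j\cup\dots\cup Z_N$, and let $C_j$ be the union of the blocks $Z_i$ with $i<j$ of type 0. Define
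$$E_j=\begin{cases}C_j\cup Z_j&\text{if step }j\text{ has type 1, or }j=N,\\ C_j\cup Y_{j+1}&\text{if step }j\text{ has type 0.}\end{cases}$$
Place $ns_j/c$ jobs on the server set $E_j$.

These numbers are integers because $g\mid s_j$ and $c\mid ng$. Since $|C_j|=r-a_j$, each $E_j$ has $r$ servers. For $v\in Z_j$, the $s_i$ with $v\in E_i$ sum to $r-a_j$ over $i<j$ and to $a_j$ over $i\ge j$. The assignment is therefore balanced. Also,
$$|E_i\setminus E_j|=s_i\qquad(i<j).\tag{2}$$

**Example 1.** For parameters $(8,3,3,8)$ the algorithm runs through $(3,5),(3,2),(1,2),(1,1),(1,0)$ and gives Table I.

| Set | Jobs | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $E_0$ | 3 | 1 | 1 | 1 | | | | | |
| $E_1$ | 2 | | | | | | 1 | 1 | 1 |
| $E_2$ | 1 | | | | 1 | 1 | 1 | | |
| $E_3$ | 1 | | | | 1 | 1 | | 1 | |
| $E_4$ | 1 | | | | 1 | 1 | | | 1 |

TABLE I: The Euclidean $(8,3,3,8)$ assignment. Numbered columns are servers.

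Here 15 pairs of jobs share no server. Taking all triples within each of two groups of four servers gives 16 such pairs. So the Euclidean assignment does not maximize every sum of a convex function of the overlaps, and the convexity argument of [1] cannot by itself prove its optimality.

## V. The Variance

Given an assignment $D$ and an $r$-set $A\subseteq\mathcal S$, let $w_A$ be $c/n$ times the number of jobs with server set $A$. Then $w$ lies in the polytope
$$\mathcal W=\Big\{w\ge0:\ \sum_{A\ni v}w_A=r\text{ for all }v\in\mathcal S\Big\}.$$
Every point of $\mathcal W$ has total weight $c$. A point is *Euclidean* if $w_{E_j}=s_j$ for all $j$, for some choice of blocks.

Let $\sigma_{D,x}$ be the variance of the number $d$ of distinct jobs received when a uniformly random $x$-set responds. It vanishes unless $1\le x\le c-r$, which we assume. Put $\delta(A,B)=|A\setminus B|$ and
$$\pi=\frac{\binom{c-r}{x}}{\binom cx},\qquad\psi(\delta)=\frac{\binom{c-r-\delta}{x}}{\binom{c-r}{x}},\qquad\rho=1-\frac{x}{c-r},$$
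$$\Phi(w)=\sum_{A,B}w_Aw_B\,\psi(\delta(A,B)).$$
Here $\binom ux=0$ for $u<x$.

**Lemma 1.** *We have $\sigma_{D,x}=\pi(n/c)^2\Phi(w)-n^2\pi^2$. At a Euclidean point, $\Phi$ equals*
$$\Phi^*=r(c-r)+g^2+2\sum_{j<N}a_jb_j\,\psi(s_j).\tag{3}$$
*Moreover:*

- (P1) *$\psi$ is nonnegative and convex on $\{0,1,2,\dots\}$, with $\psi(0)=1$;*
- (P2) *$\psi(\delta+1)\le\rho\,\psi(\delta)$;*
- (P3) *$\Phi$ is convex on $\mathcal W$.*

*Proof.* A job is lost with probability $\pi$. Jobs on $A$ and $B$ are both lost with probability $\pi\psi(\delta(A,B))$. Hence
$$\pi\Phi(w)=\mathbb E\Big(\sum_Aw_A\mathbb 1\{\text{all of }A\text{ straggles}\}\Big)^2.$$
This gives the variance formula and (P3). Equation (3) follows from (1) and (2). The differences $\psi(\delta)-\psi(\delta+1)$ are proportional to $\binom{c-r-\delta-1}{x-1}$ and so are nonincreasing. Finally, $\psi(\delta+1)/\psi(\delta)=1-x/(c-r-\delta)$ when $\psi(\delta)>0$. ∎

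## VI. Results on maximal variance

### A. Jobs with identical server sets

**Theorem 1.** *Every $w\in\mathcal W$ satisfies*
$$\sum_Aw_A^2\le r(c-r)+g^2,$$
*with equality exactly at the Euclidean points. Every other vertex of $\mathcal W$ satisfies $\sum_Aw_A^2\le r(c-r)$.*

Consequently, a balanced assignment has at most
$$\tfrac12\big(k(n-k)+\gcd(n,k)^2-n\big)$$
unordered pairs of jobs with identical server sets. Only the Euclidean assignment attains this number. The proof is in Appendix A.

*Proof Sketch.* Remove the sets in decreasing order of weight, and follow the servers that have not yet been singled out. At each such server, multiply the remaining weight that contains it by the remaining weight that misses it. This product starts at $r(c-r)$, and removing a set of weight $\nu$ lowers it by at least $\nu^2$. If a set breaks the Euclidean pattern, the surplus from earlier steps and the product still left pay for all remaining sets.

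### B. Few stragglers, or many responders

**Theorem 2.** *For all admissible parameters and all $x\ge0.999(c-r)$, the Euclidean assignment has the largest variance among balanced assignments.*

The proof is in Appendix B.

*Proof Sketch.* Suppose a vertex falls short of the bound in Theorem 1 by $\Delta>0$. We show that it follows Euclid's algorithm, with total error at most $10\Delta$, until $a_jb_j\le200\Delta$. It can then gain at most $976\rho\Delta$ from pairs of distinct sets. For $\rho\le10^{-3}$ this is less than its loss.

**Theorem 3.** *For all admissible parameters and all $x\ge4nk^{n/2}\ln n$, the Euclidean assignment has the largest variance among balanced assignments.*

The proof is in Appendix C.

### C. Every number of stragglers

Put $s=\min(r,c-r)$. Then $\delta(A,B)\le s$, and counting by servers gives
$$\sum_{A,B}w_Aw_B\big(s-\delta(A,B)\big)=c^2s-cr(c-r)=cs^2.\tag{4}$$
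For $s=1$, this shows that all balanced assignments have the same variance.

**Theorem 4.** *Let $s\ge2$, $\gamma=\frac{\psi(1)-\psi(s)}{s-1}$ and $\zeta=1-\psi(1)-\gamma$. Every $w\in\mathcal W$ satisfies*
$$\Phi(w)\le c^2\psi(s)+\gamma cs^2+\zeta\big(r(c-r)+g^2\big).$$
*If $c\equiv0$ or $1\pmod s$, the Euclidean assignment attains this bound, and so has the largest variance for every $x$.*

*Proof.* By convexity, $\zeta\ge0$ and
$$\psi(\delta)\le\psi(s)+\gamma(s-\delta)+\zeta\,\mathbb 1\{\delta=0\}\qquad(0\le\delta\le s),$$
with equality at $\delta=0,1,s$. Sum over pairs and apply (4) and Theorem 1. Under the congruence, every $s_j$ is $1$ or $s$, so (2) gives equality. ∎

Together with the case $s=1$, this covers $c\equiv1\pmod r$ and all parameters with $r=2$.

## VII. The number of non-stragglers is random

Now let each server straggle independently with probability $p\in(0,1)$.

**Theorem 5.** *The Euclidean assignment has the largest variance among balanced assignments if at least one of the following holds:*

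1. $p\le10^{-3}$;
2. $c(1-p)\ge4nk^{n/2}\ln n$;
3. *$c\equiv0$ or $1$ modulo $\min(r,c-r)$.*

*Proof.* Lemma 1 holds with $\pi=p^r$, $\psi(\delta)=p^\delta$ and $\rho=p$. The proofs of Theorems 2–4 use only that lemma, together with $\rho\le10^{-3}$, $c(1-\rho)\ge4nk^{n/2}\ln n$, or the congruence, respectively. ∎

In particular, for fixed $n$, $k$ and $p<1$, the Euclidean assignment is a maximizer for all sufficiently large admissible $c$.

## VIII. Conclusion

In the regimes above, the largest variance is given by (3), a sum over the steps of Euclid's algorithm. We conjecture that the Euclidean assignment is a maximizer for every $x$ and all parameters. We have not proved this, and it would include the 4-cycle problem of [9]. We have not tried to optimize the constant $10^{-3}$ or the threshold in Theorem 3.

## Appendix

### A. Proof of Theorem 1

Fix a non-Euclidean vertex $w$ of $\mathcal W$. List its support as $A_0,A_1,\dots$, with weights $\nu_0\ge\nu_1\ge\cdots$, and put $\nu_l=0$ beyond the end of the list. Define
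$$Q_j=\sum_{l\ge j}\nu_l^2,\qquad\Delta=r(c-r)+g^2-Q_0.$$

**The removal process.** At stage $j$, the *remaining* sets are the $A_l$ with $l\ge j$. We have disjoint blocks $Z_0,\dots,Z_{j-1}$ of sizes $s_0,\dots,s_{j-1}$. The other servers form $Y_j$, and $C_j$ is as in Definition 2.

We maintain numbers $\alpha_j,\beta_j$ with the following property. For *every* $v\in Y_j$, the remaining sets containing $v$ weigh $\alpha_j$, and those missing $v$ weigh $\beta_j$. Initially $(\alpha_0,\beta_0)=(r,c-r)$.

A set *violates* a server $v\in Z_i$ if it contains $v$ and step $i$ has type 1, or if it misses $v$ and step $i$ has type 0. It *conforms* at stage $j$ if it violates no server of $Z_0,\dots,Z_{j-1}$. A conforming $r$-set consists of $C_j$ and exactly $a_j$ servers of $Y_j$.

If $j<N$ and $A_j$ exists and conforms, perform step $j$:

- **Type 1.** Put $Z_j=A_j\cap Y_j$, $\ \epsilon_j=\alpha_j-\nu_j$ and $(\alpha_{j+1},\beta_{j+1})=(\alpha_j,\beta_j-\nu_j)$.
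- **Type 0.** Put $Z_j=Y_j\setminus A_j$, $\ \epsilon_j=\beta_j-\nu_j$ and $(\alpha_{j+1},\beta_{j+1})=(\alpha_j-\nu_j,\beta_j)$.

Otherwise stop, and call the final stage $J$. Each step preserves the stated property. It also gives:

> **(V)** For each $v\in Z_i$, the sets $A_l$ with $l>i$ that violate $v$ have total weight exactly $\epsilon_i\ge0$.

In both types, $\alpha_i\beta_i-\alpha_{i+1}\beta_{i+1}=\nu_i^2+\nu_i\epsilon_i$. Summing gives
$$\Delta=g^2+\sum_{i<j}\nu_i\epsilon_i+\alpha_j\beta_j-Q_j\qquad(j\le J).\tag{5}$$

At stage $J$, either no set remains or $A_J$ does not conform. Indeed, otherwise $J=N$ and $A_0,\dots,A_N$ form the support of a Euclidean point $w^*$. Then $w\pm t(w-w^*)\in\mathcal W$ for small $t>0$, which is impossible at a vertex $w\ne w^*$.

**Lemma 2.** $\displaystyle\Delta\ge g^2+\frac12\sum_{i<J}\epsilon_i(\nu_i-\epsilon_i)^+.$

*Proof.* Put $\theta_i=\min\{\nu_i,(\nu_i+\epsilon_i)/2\}$. Then $\theta_i\ge\nu_i/2$ and $\nu_i-\theta_i=\frac12(\nu_i-\epsilon_i)^+$. Write $\alpha,\beta,\nu$ for $\alpha_J,\beta_J,\nu_J$. By (5), it suffices to prove
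$$Q_J\le\alpha\beta+\sum_{i<J}\epsilon_i\theta_i.\tag{6}$$
This is clear if no set remains, so suppose that $A_J$ exists and does not conform.

*Case 1: $\nu\le\min(\alpha,\beta)$.* The set $A_J$ violates a server of some $Z_i$. By (V), $\nu\le\min(\nu_i,\epsilon_i)\le\theta_i$. Hence
$$Q_J\le\nu(\alpha+\beta)=\alpha\beta+\nu^2-(\alpha-\nu)(\beta-\nu)\le\alpha\beta+\epsilon_i\theta_i.$$

*Case 2: $\alpha\le\beta$ and $\nu>\alpha$.* Then $A_J$ misses all of $Y_J$. Since $|C_J|<r$, it violates a server of a type 1 block $Z_i$. Thus $\epsilon_i\ge\nu>\alpha$, and
$$\alpha_i-\alpha>\alpha_i-\epsilon_i=\nu_i.$$
The left side is the sum of the $\nu_l$ over the type 0 steps with $i<l<J$. Each of these is at most $\nu_i$, so there are two such steps $l\ne l'$. They satisfy
$$\nu_l+\nu_{l'}\le\min(2\nu_i,\alpha_i)=2\theta_i,\qquad\beta\le\nu_l+\epsilon_l,\qquad\beta\le\nu_{l'}+\epsilon_{l'}.$$
Using $\nu\le\epsilon_i$ and $\nu/2\le\min(\theta_l,\theta_{l'})$, we obtain
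$$\nu\beta\le\tfrac\nu2(\nu_l+\nu_{l'})+\tfrac\nu2(\epsilon_l+\epsilon_{l'})\le\epsilon_i\theta_i+\epsilon_l\theta_l+\epsilon_{l'}\theta_{l'}.$$
Split the remaining sets according to whether they contain a fixed $v\in Y_J$. This gives $Q_J\le\alpha^2+\nu\beta\le\alpha\beta+\nu\beta$, and (6) follows.

*Case 3: $\beta\le\alpha$ and $\nu>\beta$.* Then $A_J\supseteq Y_J$. If it also contained $C_J$, it would equal $C_J\cup Y_J$, since that set has $r+b_J\ge r$ servers. It would then conform. So $A_J$ violates a server of a type 0 block. The rest of Case 2 applies with the types exchanged and with $\alpha,\beta$ exchanged. ∎

Lemma 2 gives $Q_0\le r(c-r)$ at every non-Euclidean vertex. Euclidean points have value $r(c-r)+g^2$ by (1). Since $\sum_Aw_A^2$ is strictly convex, its maximum on $\mathcal W$ is attained only at vertices. This proves Theorem 1. ∎

### B. Proof of Theorem 2

We have $\rho\le10^{-3}$. By (P3), it suffices to prove $\Phi(w)<\Phi^*$ at every non-Euclidean vertex $w$. Run the process of Appendix A on $w$, and put
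$$\mathcal E_j=\sum_{i<j}s_i\epsilon_i,\qquad T_j=\alpha_j+\beta_j=\sum_{l\ge j}\nu_l.$$
Complementing all sets preserves distances and exchanges $a$ with $b$, $\alpha$ with $\beta$, and the two types. We use this symmetry throughout.

**Lemma 3.** *For $j\le J$:*

1. $b_j|\alpha_j-a_j|+a_j|\beta_j-b_j|\le\mathcal E_j$.
2. $\alpha_j\beta_j\ge a_jb_j-\mathcal E_j$.
3. *If $j\ge1$, then* $T_j\le t_j+\mathcal E_j/s_{j-1}$.
4. *If $i<j<N$, then either steps $i,\dots,j-1$ all have type 1 and $\nu_i+\epsilon_i=\alpha_j$, or $\epsilon_i\le\mathcal E_j/b_j$.*

*Proof.* Let $(\xi,\eta)=(\alpha_j-a_j,\beta_j-b_j)$. A type 1 step replaces this pair by $(\xi,\eta-\xi+\epsilon_j)$, and
$$(b_j-a_j)|\xi|+a_j|\eta-\xi+\epsilon_j|\le b_j|\xi|+a_j|\eta|+s_j\epsilon_j.$$
This proves (1) of the lemma by induction. After the same step, $T_{j+1}-t_{j+1}=\eta+\epsilon_j\le\mathcal E_{j+1}/s_j$, which proves part 3. Part 2 follows from $\alpha_j\beta_j\ge(a_j-|\xi|)^+(b_j-|\eta|)^+$.

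For part 4, type 1 steps leave $\alpha$ unchanged. If instead some step $l$ with $i\le l<j$ has type 0, then $s_i\ge s_l=b_l\ge b_j$. ∎

Let $m$ be the least index with $a_mb_m\le200\Delta$. Since $\Delta\ge g^2=a_{N-1}b_{N-1}$, we have $m\le N-1$.

**Lemma 4.** *The process reaches stage $m$, and $\mathcal E_m\le10\Delta$.*

*Proof.* We prove by induction that every step $i<m$ is performed and satisfies
$$\nu_i\ge\tfrac58(\nu_i+\epsilon_i),\qquad\nu_i-\epsilon_i\ge s_i/5.\tag{7}$$
If (7) holds for all $i<j$, then Lemma 2 gives $\mathcal E_j\le10\Delta$.

Assume this for some $j<m$, and drop the index $j$ from $a,b,\alpha,\beta,\mathcal E$. We have $a\ne b$, so assume $a<b$. Since $ab>200\Delta$, we have $\mathcal E<ab/20$. Lemma 3 gives
$$0.95a<\alpha<1.05a,\qquad\beta>0.95b,\qquad\alpha\beta>190\Delta.$$
In particular $\beta>0.9\alpha$, and (5) gives
$$Q_j>\alpha\beta-\Delta>0.994\,\alpha\beta.\tag{8}$$

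It suffices to show that $\nu_j\ge\frac58\alpha$. Indeed, by part 4 of Lemma 3 and by (7), each earlier $\epsilon_i$ is at most $\frac38\alpha$ or less than $a/20$. So $A_j$ then conforms by (V), and $\nu_j-\epsilon_j=2\nu_j-\alpha\ge\alpha/4>a/5$.

Suppose instead that $\nu_j<\frac58\alpha$. Every earlier $\epsilon_i$ satisfies $\epsilon_i\le\mathcal E/a<b/20<\beta/19$. Therefore every remaining set heavier than $\beta/19$ conforms, and contains fewer than half of the servers of $Y_j$.

Rescale the weights so that $\alpha=1$. Write $y_1,\dots,y_4$ for $\nu_j,\dots,\nu_{j+3}$. From (8) and $Q_j\le\frac58(1+\beta)$ we get $\beta<1.7$. If $y_2\le\beta/19$, then
$$Q_j\le\frac{25}{64}+\frac{2.7\beta}{19}<0.994\beta,$$
contrary to (8). Hence the two heaviest remaining sets conform, and some $v\in Y_j$ lies in neither. It follows that $y_1+y_2\le\beta$, and so $y_3\le\beta/2$.

Let $P$ be the sum of the squared weights of the remaining sets that contain $v$. The sets missing $v$ contribute at most $\frac58\beta$ to $Q_j$, so
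$$P>0.369\beta.\tag{9}$$
The weights counted in $P$ sum to 1 and are each at most $\frac58$. Hence $P\le(\frac58)^2+(\frac38)^2$, and (9) gives $\beta<1.44$. The largest of these weights is at most $y_3$ and the others are at most $y_4$, so
$$P\le y_3^2+y_4(1-y_3)\le y_3.$$
In particular $y_3>\beta/3$. There are two cases.

- If $y_4\le\beta/19$, then $P\le\frac58\cdot\frac\beta2+\frac\beta{19}<0.366\beta$.
- Otherwise the four heaviest remaining sets conform, so some server of $Y_j$ lies in at most one of them. Hence $y_2+y_3+y_4\le\beta$, and $y_4\le\beta-2y_3$. The function $y^2+(\beta-2y)(1-y)$ is convex. Evaluating it at $\beta/3$ and $\beta/2$ gives $P\le\max(\beta/3,\beta^2/4)<0.36\beta$.

Both cases contradict (9). ∎

**Comparing the variances.** Write $\mathcal E=\mathcal E_m\le10\Delta$. For $i<m$ we have $\mathcal E<a_ib_i/20$. Equation (1) and Lemma 3 therefore give
$$\nu_i\le1.05\,s_i\quad(i<m),\qquad T_j\le1.05\,t_j\quad(j\le m).\tag{10}$$
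Put $\delta_{il}=\delta(A_i,A_l)$ and $R=\sum_{i\ne l}\nu_i\nu_l\psi(\delta_{il})$. Let $R^*$ be the corresponding sum for a Euclidean point. Then
$$\Phi(w)-\Phi^*=-\Delta+R-R^*.\tag{11}$$

For integers $\delta,u\ge1$,
$$\psi(\delta)\le\psi(u)+2\rho\,(1-\delta/u)^+.$$
For $\delta\ge u$ this is monotonicity. For $\delta<u$, (P2) gives
$$\psi(\delta)\le\rho^\delta\le\frac{2\rho}{\delta+1}\le2\rho\Big(1-\frac\delta u\Big).$$
Apply this to each pair $i\ne l$ with $u=s_h$, where $h=\min(i,l,m)$. We get $R\le R_0+2\rho(R_1+R_2)$, where
$$R_0=\sum_{i\ne l}\nu_i\nu_l\psi(s_h),$$
$$R_1=2\sum_{i<m}\sum_{l>i}\nu_i\nu_l\Big(1-\frac{\delta_{il}}{s_i}\Big)^+,\qquad R_2=\sum_{i,l\ge m}\nu_i\nu_l\Big(1-\frac{\delta_{il}}{s_m}\Big)^+.$$

*Bound on $R_0$.* Put $\omega_0=\psi(s_0)$ and $\omega_j=\psi(s_j)-\psi(s_{j-1})$ for $j\ge1$. These are nonnegative, and $\sum_{j\le m}\omega_j=\psi(s_m)\le\rho$. Summation by parts, with (1) and (2), gives
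$$R_0=\sum_{j\le m}\omega_j(T_j^2-Q_j),\qquad R^*\ge\sum_{j\le m}\omega_j(t_j^2-a_jb_j-g^2).$$
By (5) and Lemma 3, $Q_j\ge a_jb_j+g^2-\mathcal E-\Delta$. Also $T_0=t_0$. If $j\ge1$ and $\omega_j>0$, then $s_j<s_{j-1}$, so $t_j=s_j+s_{j-1}<2s_{j-1}$. In that case Lemma 3 and (10) give
$$T_j^2-t_j^2\le\frac{\mathcal E}{s_{j-1}}\cdot2.05\,t_j\le4.1\,\mathcal E.$$
Therefore $R_0-R^*\le\rho(5.1\mathcal E+\Delta)\le52\rho\Delta$.

*Bound on $R_1$.* If $A_l$ violates exactly $q$ servers of $Z_i$, then $\delta_{il}\ge s_i-q$. By (V), $\sum_{l>i}\nu_l(1-\delta_{il}/s_i)^+\le\epsilon_i$. Using (10),
$$R_1\le2\sum_{i<m}\nu_i\epsilon_i\le2.1\,\mathcal E\le21\Delta.$$

*Bound on $R_2$.* Write $a=a_m$ and $b=b_m$, and assume $a\le b$, so that $s_m=a$. Since $|C_m|=r-a$, we can choose for each $i\ge m$ a set $A_i^\circ\subseteq A_i\setminus C_m$ of size $a$. Then
$$\Big(1-\frac{\delta_{il}}a\Big)^+\le\frac{|A_i^\circ\cap A_l|}a.$$
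Each server of $A_i^\circ$ lies in $Y_m$ or in a type 1 block $Z_q$. The remaining sets containing it weigh $\alpha_m$ in the first case and at most $\epsilon_q$ in the second. By parts 1 and 4 of Lemma 3, both quantities are at most $a+\mathcal E/b$. Since $T_m\le2.1b$ by (10),
$$R_2\le T_m\Big(a+\frac{\mathcal E}b\Big)\le2.1(ab+\mathcal E)\le441\Delta.$$

Together these bounds give $R-R^*\le976\rho\Delta<\Delta$. By (11), $\Phi(w)<\Phi^*$. ∎

### C. Proof of Theorem 3

Put $M=nk^{n/2}$. The hypothesis implies $c(1-\rho)\ge4M\ln n$. In particular $c\ge M$, and so
$$\rho^{\lfloor c/M\rfloor}\le e^{-(1-\rho)c/(2M)}\le n^{-2}.\tag{12}$$

Consider the polytope of probability distributions $\mu$ on $k$-sets of *jobs* in which every job has probability $k/n$. Extend $\psi$ linearly between integers, and define
$$\delta_{il}(\mu)=c\,\mu\{K:i\in K,\ l\notin K\},\qquad F(\mu)=\sum_{i,l=1}^n\psi(\delta_{il}(\mu)).$$
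If $\mu$ is the distribution of the job set of a uniformly random server in a balanced $(n,k,r,c)$ assignment, then $F(\mu)=(n/c)^2\Phi(w)$. By (P1), $F$ is convex. It therefore suffices to prove $F(\mu)\le(n/c)^2\Phi^*$ at each vertex $\mu$.

The nonzero coordinates of a vertex solve a nonsingular $0$–$1$ system of order at most $n$. The system has at most $k$ ones per column, and every entry on its right side is $k/n$. By Cramer's rule and Hadamard's inequality, these coordinates are rational and at least $1/M$. Thus each $\delta_{il}(\mu)$ is either zero or at least $c/M$.

Being rational, $\mu$ comes from a balanced $(n,k,r',c')$ assignment $D'$ with $r'/c'=r/c$. If $D'$ is Euclidean, then $F(\mu)=(n/c)^2\Phi^*$, because Euclid's algorithm commutes with scaling.

Otherwise, put $H=k(n-k)+\gcd(n,k)^2$. By Theorem 1 applied to $D'$, at most $H-1$ ordered pairs $(i,l)$ have $\delta_{il}(\mu)=0$. By (P2), (12) and (3),
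$$F(\mu)\le H-1+n^2\rho^{\lfloor c/M\rfloor}\le H\le(n/c)^2\Phi^*.\qquad∎$$
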